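\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\vec{A}}
\newcommand{\B}{\vec{B}}
\newcommand{\G}{\vec{G}}
\newcommand{\av}{\vec{a}}
\newcommand{\h}{\vec{h}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\w}{\vec{w}}
\newcommand{\T}{\top}
\newcommand{\NE}{\mathrm{NE}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Error Bound for\\ Recursive Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
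\maketitle

\begin{abstract}
We give a short, self-contained proof of the normalized error bound of Freris, \"O\c{c}al and Vetterli for recursive compressed sensing. It consists of a) \emph{support detection}, which we reduce to one inequality and verify by scalar Chernoff bounds, and b) \emph{comparison with an oracle} that knows the supports, which removes the need to condition on successful detection. The result is stronger than the original: for windows of length $n$, the whole normalized error is $O(1/\sqrt{n\log n})$, with no additional term for failed detection. Like the original proof, ours needs the least-squares step to use no more columns than the sparsity level. We make this cap explicit, and show that the theorem is false without it.
\end{abstract}

\section{Introduction}

A vector with few non-zero entries can be recovered from far fewer linear measurements than its length. Compressed Sensing (CS) exploits this fact one vector at a time. When the signal is an unending stream, one can instead measure overlapping windows, so that each entry is observed many times and the noise can be averaged out.

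This is the idea of Recursive Compressed Sensing (RCS), due to Freris, \"O\c{c}al and Vetterli~\cite{FOV}. Each window has length $n$ and at most $\kappa$ non-zero entries, and is observed through $m$ noisy measurements. The decoder estimates its support by LASSO, refits by least squares, and averages across windows. The main theorem of \cite{FOV} (Theorem V.1 there) states that the expected normalized error of window $i$ satisfies
\begin{equation}\label{eq:old}
\NE(i)\le P^n\frac{c_1}{\sqrt{n\log n}}+(1-P^n)\left(c_2+c_3\frac{\sqrt m}{\sqrt{\kappa\log n}}\right)
\end{equation}
for constants $c_1,c_2,c_3$. Here $P^n$ is the probability of correct support detection in all $2n-1$ windows that meet window $i$, and
\begin{equation}\label{eq:oldP}
P^n\ge\left(1-\frac{2}{n\sqrt{2\pi\log n}}-\frac{2\kappa}{n^2}-O\left(n^{-2\log2}\right)\right)^{2n-1}.
\end{equation}

The proof in \cite{FOV} is the only one we know of; the sequel \cite{SFP} concerns the speed of decoding. That proof conditions on success and on failure, and expands the conditional variance entry by entry. It imports support detection from Cand\`es and Plan~\cite{CP}, whose theorem rests on Tropp's bounds for random submatrices~\cite{Tropp}, and hence on the noncommutative Khintchine inequality. We show that none of this is needed. This paper contributes the following:
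\begin{enumerate}
\item \textbf{Support detection} is proved directly. The restricted isometry property, which the theorem assumes anyway, takes the place of random matrix theory. A single inequality then rules out both missed and spurious entries.
\item \textbf{The error bound} follows from one triangle inequality. The error is a sum of independent centered vectors, plus a remainder to which only the failed windows contribute. This gives $\NE(i)=O(1/\sqrt{n\log n})$, whereas \eqref{eq:old} and \eqref{eq:oldP} guarantee at best $O(1/\sqrt{\log n})$.
\item \textbf{A tacit condition} of \cite{FOV} is made explicit. The proof there applies the isometry property of order $\kappa$ to the refitted vector, and so presumes that at most $\kappa$ columns were selected. The pseudocode there omits this cap. We keep it, and show by a counterexample that \eqref{eq:old} fails for the uncapped algorithm.
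\end{enumerate}

Closest to our error analysis is the work of Liu and Yu~\cite{LY}. For a single regression, they bound the risk of a stabilized least-squares refit by the oracle risk plus a term for wrong selection; see also Belloni and Chernozhukov~\cite{BC}. For support detection we use the candidate solution of Fuchs~\cite{Fuchs} and Wainwright~\cite{Wainwright}, and we exploit random signs as in \cite{CP,Tropp}. Barg, Mazumdar and Wang~\cite{BMW} separate the roles of isometry and incoherence in that argument, and Chernoff bounds for the correlation of a column with a random support appear in \cite{CD,RS}. Our argument differs in that: a) all conditions for support recovery are merged into one, and b) the cost of a failed window does not involve the signal amplitudes outside window $i$.

Section~\ref{sec:background} treats a single window, and Section~\ref{sec:rcs} specifies RCS. Section~\ref{sec:analysis} completes the proof. Section~\ref{sec:ext} and the Appendix concern the cap, and are not used in the proof.

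\section{Background}\label{sec:background}

This section states the hypotheses and proves the two facts that we need about one window.

\subsection{Notation}

The matrix $\A\in\R^{m\times n}$ has columns $\av_k$, which have unit norm as in \cite{CP}. For an index set $I$, the corresponding submatrix and subvector are $\A_I$ and $\x_I$. We write $\|\cdot\|$ for the Euclidean and operator norms, and logarithms are natural. The matrix $\B:=\A^\T\A-\vec I$ has zero diagonal.

\subsection{Definitions and Properties}

\begin{mydef}[Coherence and restricted isometry]
The coherence of $\A$ is $\mu:=\max_{k,l}|B_{kl}|$. The restricted isometry constant $\delta_\kappa$ is the least $\delta$ such that $|\z^\T\B\z|\le\delta\|\z\|^2$ for every $\kappa$-sparse $\z$, that is, every $\z$ with at most $\kappa$ non-zero entries.
\end{mydef}

\begin{mydef}[Generic vector]
A random vector is \emph{generic} if its support is uniformly distributed given its size, and its signs are independent and uniform given its support.
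\end{mydef}

A \emph{LASSO solution} is a minimizer $\hat\x$ of $\|\A\z-\y\|^2+2\theta\|\z\|_1$ over $\z\in\R^n$. Solutions are characterized by the optimality conditions
\begin{equation}\label{eq:kkt}
\|\A^\T(\y-\A\hat\x)\|_\infty\le\theta,\qquad
\av_k^\T(\y-\A\hat\x)=\theta\sgn(\hat x_k)\quad\text{for }k\in\supp\hat\x .
\end{equation}
By strict convexity of the squared norm, all solutions have the same residual. Hence $\hat\x$ is the only solution if the columns on its support are independent and $|\av_k^\T(\y-\A\hat\x)|<\theta$ off its support.

\subsection{Setting}

Let $\y=\A\x+\w$ and $\theta:=\sigma\sqrt{8\log n}$, so that $2\theta$ is the regularization parameter $\lambda$ of \cite{FOV}. The hypotheses are:
\begin{itemize}
\item[(A1)] $\mu\le\dfrac1{40\log n}$, \quad $1\le\kappa\le\dfrac{n}{400\|\A\|^2\log n}$, \quad and \quad $\delta_\kappa\le\dfrac16$.
\item[(A2)] $\x$ is generic and $\kappa$-sparse, and its non-zero entries exceed $4\theta=8\sigma\sqrt{2\log n}$ in magnitude.
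\item[(A3)] $\w\sim\mathcal N(0,\sigma^2\vec I)$ is independent of $\x$.
\end{itemize}
These are the hypotheses of \cite{FOV}. The three constants in (A1) are left unspecified there, with $\delta_\kappa$ required to be sufficiently small; we fix values for definiteness. We take $n\ge2$, so (A1) forces $n>400$.

\begin{lemma}\label{lem:rip}
Under (A1) we have $\delta_{2\kappa}\le1/2$, and every $2\kappa$-sparse $\z$ satisfies
\begin{equation}\label{eq:rip}
\|\z\|\le3\sqrt\kappa\max_{k\in\supp\z}|\av_k^\T\A\z|.
\end{equation}
\end{lemma}
\begin{proof}
For $\kappa=1$ we have $\delta_2=\mu$. For $\kappa\ge2$, keep a uniformly random half of $2\kappa$ coordinates that carry $\z$. On average this multiplies $\z^\T\B\z$ by $\frac{\kappa-1}{2(2\kappa-1)}\ge\frac16$ and $\|\z\|^2$ by $\frac12$, so $\delta_{2\kappa}\le3\delta_\kappa$. Now \eqref{eq:rip} follows from $\frac12\|\z\|^2\le\sum_kz_k\av_k^\T\A\z$ and $\|\z\|_1\le\sqrt{2\kappa}\|\z\|$.
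\end{proof}

\subsection{Support Detection}

\begin{lemma}[Support detection]\label{lem:support}
Under (A1)--(A3), with probability at least $1-3/n^2$ the LASSO solution is unique and has the same support as $\x$.
\end{lemma}
\begin{proof}
Let $I:=\supp\x$, $\vec s:=\sgn(\x_I)$ and $\G:=\A_I^\T\A_I$, so that $\|\G^{-1}\|\le6/5$. Define a vector $\h$ supported on $I$, and a vector $\vec\xi$, by
\[
\h_I:=\G^{-1}(\A_I^\T\w-\theta\vec s),\qquad \vec\xi:=\A^\T\w-\B\h .
\]
\emph{It suffices that $\|\vec\xi\|_\infty<\theta$.} Indeed, the vector $\A^\T(\y-\A(\x+\h))=\vec\xi-\h$ equals $\theta\vec s$ on $I$, and agrees with $\vec\xi$ off $I$. The first fact gives $|h_k|<2\theta$, so $\x+\h$ has the same support and signs as $\x$. Thus $\x+\h$ satisfies \eqref{eq:kkt}, strictly off $I$, and is the unique solution.

Fix $k$ and let $\vec b:=(B_{kl})_{l\in I}$. The numbers $t_l:=(40B_{kl}\log n)^2$ lie in $[0,1]$. Since $\sum_lB_{kl}^2\le\|\A\|^2$, they satisfy $\frac\kappa n\sum_lt_l\le4\log n$. We have $P(J\subseteq I)\le(\kappa/n)^{|J|}$ for each set $J$, so expanding the products gives
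\[
\E\exp\Big(\sum_{l\in I}t_l\Big)\le\E\prod_{l\in I}(1+2t_l)\le\prod_l\Big(1+\frac{2\kappa t_l}{n}\Big)\le n^8 .
\]
By Markov's inequality, except with probability $n^{-3}$ we have $\sum_{l\in I}t_l\le11\log n$, and hence $\|\vec b\|\le1/(12\sqrt{\log n})$.

Condition on such an $I$, and put $\vec v:=\G^{-1}\vec b$. Then $\|\vec v\|\le1/(10\sqrt{\log n})$ and $\|\A_I\vec v\|\le1/10$. The coordinate
\[
\xi_k=(\av_k-\A_I\vec v)^\T\w+\theta\,\vec v^\T\vec s
\]
is a linear combination of independent Gaussians and signs, with variance at most $(1.1^2+0.08)\sigma^2<\frac43\sigma^2$. Since $\cosh t\le e^{t^2/2}$, the Chernoff bound gives
\[
P(|\xi_k|\ge\theta\mid I)\le2e^{-3\theta^2/(8\sigma^2)}=2n^{-3}.
\]
A union bound over $k$ finishes the proof.
\end{proof}

\section{Recursive Compressed Sensing}\label{sec:rcs}

\subsection{Problem Formulation}

Window $j$ of the stream $x_0,x_1,\dots$ is $\x^{(j)}:=[x_j\ \cdots\ x_{j+n-1}]^\T$. It is measured as
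\[
\y^{(j)}=\A^{(j)}\x^{(j)}+\w^{(j)},
\]
where $\A^{(j)}$ is $\A$ with its columns cyclically shifted $j$ times. Shifting preserves (A1). As in \cite{FOV}, the noise vectors are independent of each other and of the stream.

\subsection{The Algorithm}\label{sec:alg}

The decoder performs the following steps.
\begin{enumerate}
\item \textbf{LASSO.} Compute a solution $\hat\x^{(j)}$ for $\A^{(j)}$ and $\y^{(j)}$.
\item \textbf{Support.} Let $R_j:=\supp\hat\x^{(j)}$ if this set has at most $\kappa$ elements. Otherwise call the window \emph{oversized}, and let $R_j:=\varnothing$.
\item \textbf{Least squares.} Let $\tilde\x^{(j)}$ minimize $\|\A^{(j)}\z-\y^{(j)}\|$ over vectors $\z$ supported in $R_j$.
\item \textbf{Averaging.} Let $\bar x_t:=\frac1n\sum_{j=t-n+1}^{t}\tilde x^{(j)}_{t-j}$.
\end{enumerate}
The empty set in step 2 is just the simplest way to enforce the cap $|R_j|\le\kappa$. Section~\ref{sec:ext} covers other choices, such as keeping the $\kappa$ largest entries.

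\section{Analysis}\label{sec:analysis}

In this section we prove the main theorem. As in \cite{FOV}, we take $i\ge n-1$, so that each entry of window $i$ is estimated $n$ times. The normalized error, averaged over stream and noise, is
\[
\NE(i):=\E\left[\frac{\|\bar\x^{(i)}-\x^{(i)}\|}{\|\x^{(i)}\|}\right].
\]

\begin{theorem}[Normalized error of RCS]\label{thm:main}
Suppose that (A1)--(A3) hold in each window, and that $\x^{(i)}$ has at least $\alpha\kappa$ non-zero entries, where $0<\alpha\le1$. Then
\[
\NE(i)\le\frac1{\sqrt{\alpha\,n\log n}}
\qquad\text{and}\qquad
P^n\ge\Big(1-\frac6{n^2}\Big)^{2n-1}.
\]
\end{theorem}
\begin{proof}
Let $F_j$ be the event that $\supp\hat\x^{(j)}\ne\supp\x^{(j)}$. By Lemma~\ref{lem:support}, $P(F_j)\le q:=3/n^2$. Put $N:=2n-1$. Since $Nq\le1/2$, the union bound gives
\[
P^n\ge1-Nq\ge(1+2Nq)^{-1}\ge(1-2q)^N .
\]

Let $\vec u^{(j)}$ be the error of the \emph{oracle}, which performs least squares on the true support of window $j$. Omitting the window index, $\vec u$ is supported on $I$ and $\vec u_I=\G^{-1}\A_I^\T\w$. The remainder $\vec d^{(j)}:=\tilde\x^{(j)}-\x^{(j)}-\vec u^{(j)}$ vanishes outside $F_j$. Let $\vec\Pi_j$ be the contraction that moves the entries of window $j$ to their positions in window $i$, dropping those that fall outside and padding with zeros. Then
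\begin{equation}\label{eq:split}
\bar\x^{(i)}-\x^{(i)}=\frac1n\sum_{|j-i|<n}\vec\Pi_j\vec u^{(j)}+\frac1n\sum_{|j-i|<n}\vec\Pi_j\vec d^{(j)} .
\end{equation}
We bound the two terms separately, using $\|\x^{(i)}\|\ge4\theta\sqrt{\alpha\kappa}$.

\emph{The oracle term.} Given the stream, the $\vec u^{(j)}$ are independent and centered, with mean square norm $\sigma^2\tr\G^{-1}\le2\kappa\sigma^2$. So the first term of \eqref{eq:split} has conditional mean square norm at most $4\kappa\sigma^2/n$. It therefore contributes at most $1/\sqrt{32\alpha n\log n}$ to $\NE(i)$.

\emph{The remainder.} Fix $j$, omit it from the notation, and let $Z:=\|\A^\T\w\|_\infty$. Inequality \eqref{eq:rip}, together with the normal equations and \eqref{eq:kkt}, gives
\[
\|\vec u\|\le3\sqrt\kappa\,Z,\qquad
\|\hat\x-\x\|\le3\sqrt\kappa\,(\theta+Z),\qquad
\|\tilde\x-\hat\x\|\le3\sqrt\kappa\,\theta ,
\]
where the last two bounds require that the window is not oversized. In that case $\|\vec d\|\le6\sqrt\kappa(\theta+Z)$. In an oversized window $\tilde\x=\vec0$, so $\|\vec\Pi\vec d\|\le\|\x^{(i)}\|+\|\vec u\|$. In both cases
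\[
\frac{\|\vec\Pi\vec d\|}{\|\x^{(i)}\|}\le\frac3{\sqrt\alpha}\Big(1+\frac Z\theta\Big)1_F .
\]
Each $\av_k^\T\w$ is $\mathcal N(0,\sigma^2)$, so $\E[Z1_{Z>\theta}]\le n\sigma e^{-\theta^2/(2\sigma^2)}\le\theta n^{-3}$. The right side above thus has mean at most $3(2q+n^{-3})/\sqrt\alpha$. Summing over $j$ in \eqref{eq:split}, we obtain
\begin{equation}\label{eq:final}
\NE(i)\le\frac1{\sqrt\alpha}\left(\frac1{\sqrt{32\,n\log n}}+12q+\frac6{n^3}\right).
\end{equation}
Since $q=3/n^2$ and $n>400$, the claim follows.
\end{proof}

\begin{corollary}[Theorem V.1 of \cite{FOV}]
Under the same hypotheses, \eqref{eq:old} and \eqref{eq:oldP} hold with $c_1=c_2=\alpha^{-1/2}$ and any $c_3\ge0$.
\end{corollary}
\begin{proof}
The right side of \eqref{eq:old} is at least $c_1/\sqrt{n\log n}$ for every value of $P^n$ in $[0,1]$. For \eqref{eq:oldP}, note that $6/n^2=O(n^{-2\log2})$.
\end{proof}

\begin{rem}[Where the saving comes from]
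In \cite{FOV}, one failed window forfeits the entire average. In \eqref{eq:split}, it is charged only its weight $1/n$. The decomposition also avoids two delicate points of the original argument. Conditioning on correct detection changes the law of the noise, and detection events in overlapping windows need not be independent, because they share the random signal.
\end{rem}

\begin{rem}[Role of Lemma~\ref{lem:support}]
The derivation of \eqref{eq:final} is valid for any bound $q$ on $P(F_j)$. A reader who quotes $q=O(1/n)$ from \cite[Thm.~1.3]{CP}, as \cite{FOV} does, obtains \eqref{eq:old} without Lemma~\ref{lem:support}.
\end{rem}

\section{Extensions}\label{sec:ext}

This section examines other treatments of oversized windows. Only the bound on $\vec d$ in those windows is affected.

\subsection{Arbitrary supports within the cap}

Suppose that an oversized window may use any set $R$ with $|R|\le\kappa$. Refitting $\A\x$ on $R$ gives a vector of norm at most $\sqrt{7/5}\,\|\x\|$. Refitting $\w$ gives one of norm at most $3\sqrt\kappa Z$, by \eqref{eq:rip}. Hence $\|\vec d\|\le3\|\x\|+6\sqrt\kappa Z$. If $\|\x^{(j)}\|\le\Delta\|\x^{(i)}\|$ for $|j-i|<n$, this adds at most $18\Delta/n^2$ to \eqref{eq:final}. The rate is unchanged even for $\Delta=n$.

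\subsection{Keeping the largest entries}

Suppose that $m\le n$, and that an oversized window uses the positions of the $\kappa$ entries of $\hat\x$ of largest magnitude. Then $\NE(i)=O(1/\sqrt{\alpha n\log n})$, with no condition on $\Delta$.

For this variant we quote the robust null space property \cite[Thm.~6.13]{FR}. Since $\delta_{2\kappa}\le1/2$, there are absolute constants $\rho<1$ and $C$ such that $\|\h_I\|_1\le\rho\|\h_{I^c}\|_1+C\sqrt\kappa\|\A\h\|$ for all $\h$ and all $|I|\le\kappa$. Take $I=\supp\x$ and $\h=\hat\x-\x$. Comparing the LASSO objective at $\hat\x$ and at $\x$ gives
\[
\tfrac12\|\A\h\|^2+(1-\rho)\theta\|\h_{I^c}\|_1\le K\|\A\h\|,\qquad K:=\|\w\|+C\theta\sqrt\kappa .
\]
Thus $\|\A\h\|\le2K$ and $\|\h\|_1=O(K^2/\theta)$.

The truncation $\x'$ of $\hat\x$ is a best $\kappa$-term approximation, so $\|\x'-\x\|\le2\|\h\|$. The refit has no larger residual than $\x'$, so $\|\A(\tilde\x-\x)\|\le\|\A(\x'-\x)\|+2\|\w\|$. With $\delta_{2\kappa}\le1/2$, these bounds yield
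\[
\|\vec d\|=O(\|\h\|+\|\w\|)=O(\kappa\theta+\|\w\|^2/\theta).
\]
Finally, $\E[\|\w\|^21_F]\le\sigma^2(mq+\sqrt{2mq})=O(\sigma^2/\sqrt n)$ by Cauchy--Schwarz. Oversized windows therefore contribute $O(1/(\sqrt{\alpha n}\log n))$ to $\NE(i)$.

\subsection{Removing the cap}

The uncapped algorithm always takes $R_j=\supp\hat\x^{(j)}$. It agrees with that of Section~\ref{sec:alg} whenever all $2n-1$ supports are detected correctly. By Theorem~\ref{thm:main}, it still satisfies \eqref{eq:oldP}, and this event contributes at most $1/\sqrt{\alpha n\log n}$ to its normalized error. The complementary event, however, can dominate the expectation.

\begin{proposition}[The cap cannot be dropped]\label{prop:cap}
For all large $n$, there are a matrix with $m=O(\log^4n)$ and a stream that satisfy the hypotheses of Theorem~\ref{thm:main} with $\kappa=\alpha=\sigma=1$, and for which the uncapped algorithm has
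\[
\NE(i)\ge\exp\left(\tfrac13\log^5n\right).
\]
This holds for any choice among minimizers that depends only on the current window.
\end{proposition}

For these parameters the right side of \eqref{eq:old} is $O(\log^2n)$. The proof is given in the Appendix.

\section{Conclusions and Future Work}

We have derived the error bound for RCS from the optimality conditions of LASSO, two scalar Chernoff bounds, and a comparison with oracle least squares. The argument shows that a) the failure term in \eqref{eq:old} is unnecessary, and b) the error tends to zero with no upper bound on the number of measurements. It would be interesting to treat the voting decoder of \cite{FOV} in the same way. There, the support used in one window depends on the noise in earlier ones.

\appendix[Proof of Proposition~\ref{prop:cap}]

We build a matrix with very many ill-conditioned supports, which together are selected often enough. The construction adapts the deformed products of Amenta and Ziegler~\cite{AZ}; related ideas produce long regularization paths in \cite{GJM,MY}.

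\emph{Preliminaries.} Let $L:=\lceil\log^4n\rceil$, $M:=\lfloor\sqrt n\rfloor$, $\epsilon:=1/\log n$ and $D:=3L+1$. Take an orthonormal basis $\vec e_0,\dots,\vec e_L$, $\vec p_1,\dots,\vec p_L$, $\vec f_1,\dots,\vec f_L$ of $\R^D$. Let $V$ be the span of the $\vec p_l$ and $\vec f_l$. Put $\vec g:=\vec e_0-\vec f_1$, $\vec f_{L+1}:=\vec0$, and
\[
\vec v_{lk}:=\vec p_l+\tfrac kM\vec f_l+(-1)^k\vec f_{l+1},\qquad 1\le l\le L,\quad0\le k\le M .
\]
There are constants $C_l>0$ and, for each $J=(k_1,\dots,k_L)\in\{0,\dots,M-1\}^L$, a linear functional $\phi_J$ on $V$ such that
\begin{equation}\label{eq:chord}
\phi_J(\vec v_{lk})\le C_lk^2,\quad\text{with equality exactly when }k\in\{k_l,k_l+1\}.
\end{equation}
To see this, work down from $l=L$. Choose $C_l>2\max_J|\phi_J(\vec f_{l+1})|$, which makes the sequence $C_lk^2-(-1)^k\phi_J(\vec f_{l+1})$ strictly convex in $k$. Then let $\phi_J(\vec p_l)+\frac kM\phi_J(\vec f_l)$ be the line through its values at $k_l$ and $k_l+1$.

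\emph{The matrix and the stream.} The matrix $\A$ has two diagonal blocks. For a small $\eta>0$, chosen below, the first block has $D$ rows and the columns
\[
\epsilon\vec g+\rho\h_t\quad(0\le t\le L),\qquad
\av_{lk}:=\epsilon\big((1-\eta C_lk^2)\vec g+\vec v_{lk}\big)+\rho_{lk}\h_{lk}.
\]
We call the first $L+1$ columns \emph{auxiliary}. Here $\h_t:=\vec e_t$ for $t\ge1$, $\h_0:=-L^{-1/2}\sum_{t\ge1}\vec e_t$, and $\h_{lk}:=L^{-1/2}\sum_{t\ge1}\pm\vec e_t$. The positive factors $\rho,\rho_{lk}$ normalize the columns. The second block has $L$ rows, holds the remaining columns, and has entries $\pm L^{-1/2}$.

Choose all signs at random, and apply Hoeffding's inequality to pairs of columns, and to pairs of rows of the second block. This shows that some choice gives $\mu=O(\epsilon^2+\sqrt{\log n/L})=o(1/\log n)$ and a second block of squared norm $O(n/L)$. The first block has only $O(L\sqrt n)$ columns, and $\delta_1=0$. So (A1) holds for large $n$, and would hold with any smaller positive constants.

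The stream is supported on a uniformly random residue class modulo $n$, with independent uniform values $\pm5\theta$.

\emph{Ill-conditioned supports.} Let $\A_J$ be the $D\times D$ matrix formed by the auxiliary columns and the $\av_{lk}$ with $k\in\{k_l,k_l+1\}$. Define $\vec r_J\in\R\vec g+V$ by $\vec r_J^\T\vec g=\theta/\epsilon$ and $\vec r_J^\T\vec v=\eta\theta\phi_J(\vec v)/\epsilon$ for $\vec v\in V$. By \eqref{eq:chord}, for small $\eta>0$ the inner product of $\vec r_J$ with a column of the first block is $\theta$ if that column belongs to $\A_J$, and lies in $(0,\theta)$ otherwise. We claim that, for small $\eta>0$ and all $J$,
\begin{equation}\label{eq:ill}
\|\vec r_J\|<\theta/\epsilon+1,\qquad|\det\A_J|>\epsilon^DM^{-L},\qquad\|\A_J^{-1}\vec r_J\|>2M^L .
\end{equation}
By continuity it suffices to check $\eta=0$, where $\vec r_J=(\theta/\epsilon)\vec e_0=(\theta/\epsilon)(\vec g+\vec f_1)$. The auxiliary columns span $\vec g,\vec e_1,\dots,\vec e_L$. Modulo this span, $\av_{lk}$ equals $\epsilon\vec v_{lk}$, and
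\[
\vec v_{l,k+1}-\vec v_{lk}=\vec f_l/M\pm2\vec f_{l+1}.
\]
This triangular structure gives $|\det\A_J|=\epsilon\rho^L(1+\sqrt L)\,\epsilon^{2L}M^{-L}$. It also shows that the solution of $\A_J\z=\vec r_J$ has coefficients $\pm t_l$ on the two columns with first index $l$, where $t_1=M\theta/\epsilon^2$ and $t_{l+1}=2Mt_l$. This proves \eqref{eq:ill}.

\emph{Selection probability.} LASSO and least squares both decouple across the blocks. Suppose that the measurement in the first block is $\vec r_J+\A_J\z$ with $\z\in(0,1/D)^D$. By \eqref{eq:kkt}, the unique LASSO solution in that block is $\z$, placed on the columns of $\A_J$. The refit is $\z+\A_J^{-1}\vec r_J$, which has norm at least $M^L$.

These $M^L$ sets of measurements are disjoint, since they yield different supports. By \eqref{eq:ill}, their total volume is at least $(\epsilon/D)^D$, and they lie in the ball of radius $\theta/\epsilon+2=O(\sqrt L)$ about the origin. Their standard Gaussian measure is therefore at least $p:=e^{-cL\log L}$, for an absolute constant $c\ge1$.

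\emph{Averaging.} With probability at least $1/2$, the non-zero entry of window $i$ belongs to the second block. Condition on such a stream, and on the noise in all other windows. The first block of $\y^{(i)}$ is then standard Gaussian. Its refit has norm at least $M^L$ with probability at least $p$. By \eqref{eq:kkt}, the refit is zero with probability at least $1-2n^{-3}\ge p$.

On these coordinates, $n(\bar\x^{(i)}-\x^{(i)})$ is the refit plus a fixed vector. If that vector has norm below $M^L/2$, use the first event, and otherwise use the second. Either way, the sum has norm at least $M^L/2$ with probability at least $p$. Hence
\[
\NE(i)\ge\frac{pM^L}{20\,n\theta}=\exp\left(\left(\tfrac12-o(1)\right)\log^5n\right),
\]
which proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{FOV} N.~M. Freris, O.~\"O\c{c}al, and M.~Vetterli, ``Recursive compressed sensing,'' arXiv:1312.4895, 2013.

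\bibitem{SFP} P.~Sopasakis, N.~Freris, and P.~Patrinos, ``Accelerated reconstruction of a compressively sampled data stream,'' arXiv:1605.02341, 2016.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, pp.~2145--2177, 2009.

\bibitem{Tropp} J.~A. Tropp, ``Norms of random submatrices and sparse approximation,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~346, pp.~1271--1274, 2008.

\bibitem{LY} H.~Liu and B.~Yu, ``Asymptotic properties of Lasso+mLS and Lasso+Ridge in sparse high-dimensional linear regression,'' arXiv:1306.5505, 2013.

\bibitem{BC} A.~Belloni and V.~Chernozhukov, ``Least squares after model selection in high-dimensional sparse models,'' \emph{Bernoulli}, vol.~19, pp.~521--547, 2013.

\bibitem{Fuchs} J.-J. Fuchs, ``Recovery of exact sparse representations in the presence of bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~3601--3608, 2005.

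\bibitem{Wainwright} M.~J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2183--2202, 2009.

\bibitem{BMW} A.~Barg, A.~Mazumdar, and R.~Wang, ``Random subdictionaries and coherence conditions for sparse signal recovery,'' arXiv:1303.1847, 2013.

\bibitem{CD} S.~Chr\'etien and S.~Darses, ``Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality,'' \emph{Statist. Probab. Lett.}, vol.~82, pp.~1479--1487, 2012.

\bibitem{RS} S.~Ruetz and K.~Schnass, ``Submatrices with non-uniformly selected random supports and insights into sparse approximation,'' arXiv:2012.02082, 2020.

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{AZ} N.~Amenta and G.~M. Ziegler, ``Deformed products and maximal shadows of polytopes,'' in \emph{Advances in Discrete and Computational Geometry}, Contemp. Math., vol.~223, Amer. Math. Soc., pp.~57--90.

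\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria, ``An exponential lower bound on the complexity of regularization paths,'' \emph{J. Comput. Geom.}, vol.~3, pp.~168--195, 2012.

\bibitem{MY} J.~Mairal and B.~Yu, ``Complexity analysis of the Lasso regularization path,'' arXiv:1205.0079, 2012.

\end{thebibliography}

\end{document}
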